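\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Hcal}{\mathcal{H}}

\title{\bf The Bit Cost of Acceleration:\\ Tight Bounds for Bit-Constrained Optimization via a\\ Reduction to a Regenerating Gaussian Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
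\maketitle

\begin{abstract}
Describing each stochastic gradient with $B$ bits multiplies the statistical cost of $d$-dimensional
optimization by $\max\{1,d/B\}$. We prove that it also multiplies the cost of ill-conditioning.
Reducing the gap of a quadratic with condition number $\kappa$ by a factor $e^{\ell}$ takes
$\Omega(\min\{d,\ \max\{1,d/B\}\sqrt\kappa\,\ell\})$ rounds. This holds without gradient noise, for
every randomized optimizer, and for every encoder, including encoders that remember all past
gradients exactly. For such encoders we determine the minimax complexity of quadratics up to
absolute constants at every bit budget. For the memoryless stochastic oracle of Kim (2026) we obtain
the full product law
$T=\Theta\big(\max\{1,d/B\}(\sqrt\kappa\,\ell+\sigma^2d/(\mu\eps^2))\big)$, provided
$\sqrt\kappa\,\ell\le\min\{B,d\}$ and a message can hold a floating-point exponent.

On high-dimensional Wishart quadratics the answer is exact. At $R$ bits per coordinate, the best
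factor $\rho^2$ by which the gap can shrink per round satisfies
\[
1-\rho^2=\big(1-4^{-R}\big)\,\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2},
\]
and an explicit momentum method with a memoryless quantizer attains it. The converses follow from
one inequality, which bounds the progress of any first-order method by the mutual information
between the objective and the method's queries.
\end{abstract}

\section{Introduction}

Large models are now trained with a few bits per gradient coordinate \cite{tseng,nvidia}.
Kim \cite{kim} asked how many rounds an optimizer must spend if only $B$ bits of each gradient reach
it, and showed that the statistical cost $\sigma^2d/\eps^2$ is multiplied by $\max\{1,d/B\}$. The hard
functions in that work have identity Hessian. The choice of query is then irrelevant, and the problem
becomes one of mean estimation.

This leaves the part of the problem in which optimization differs from estimation. With condition
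number $\kappa$, even exact gradients require $\sqrt\kappa\,\ell$ rounds to reduce the gap by a factor
$e^\ell$, because each query must build on the preceding ones. Describing the solution requires
$d\ell/B$ rounds. Together these give the lower bound $\max\{\sqrt\kappa,d/B\}\,\ell$, while compressed
accelerated methods use $\max\{1,d/B\}\sqrt\kappa\,\ell$ rounds \cite{li}. \emph{Must the two costs be
multiplied, or can a good encoder pay them at the same time?} We show that they must be multiplied.
The reason is that useful queries are expensive to specify: together they must contain about
$\sqrt\kappa$ times as much information as the solution.

\paragraph{Contributions and their status.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Reduction} (Lemma~\ref{lem:red}). Optimizing a Wishart quadratic amounts to repeatedly
cancelling part of a residual vector. A fixed fraction of the cancelled energy returns as fresh
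Gaussian noise. The underlying Schur-complement property is known \cite{bhsw}.
\item \textbf{Query-information inequality} (Theorem~\ref{thm:info}). This nonasymptotic bound on
progress in terms of the information in the queries is the main new tool.
\item \textbf{Product-form lower bound} (Theorem~\ref{thm:product}). It assumes nothing about
unbiasedness, linear spans or encoder memory. In particular, it covers error feedback.
\item \textbf{Exact trade-off between rate and convergence} (Theorems~\ref{thm:conv}
and~\ref{thm:ach}). On Wishart quadratics the converse is attained at every rate and every horizon
as $d\to\infty$. In the worst case over smooth strongly convex functions, it gives $1-\rho^2$ within
a factor of four (Corollary~\ref{cor:four}).
\item \textbf{Minimax complexities} (Corollary~\ref{cor:minimax}). These combine our converse with
Kim's statistical bound and with an upper bound assembled from known techniques
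(Theorem~\ref{thm:upper}).
\end{enumerate}

\section{Related Work}

\paragraph{Bit-constrained stochastic optimization.} The factor $d/B$ on the statistical term appears
in \cite{mayekar,acharya} for bounded oracles and in \cite{kim} for Gaussian ones. Jiang, Gao and
Cai \cite{jiang} match the Gaussian bound on Kim's family. These lower bounds vanish when the noise
does. Menart and Nikolov \cite{menart} prove a product-type bound without noise, for nonsmooth
functions.

\paragraph{Quantization and linear convergence (closest prior work).} The communication bounds of
Tsitsiklis and Luo \cite{tl} and of Alistarh and Korhonen \cite{ak} do not grow with $\kappa$.
He, Huang and Yuan \cite{he} multiply $\sqrt\kappa$ by a compression factor, but for linear-span
algorithms that must use an adversarially chosen compressor. Here the designer chooses the encoder.
Lin, Kostina and Hassibi \cite{lkh} prove a max-form converse, in which the contraction factor is at
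least the larger of the unquantized factor and $2^{-R}$. They attain the unquantized factor above a
finite rate by letting the worker evaluate gradients at points unknown to the server.
Theorem~\ref{thm:conv} shows that this freedom is necessary for such a result.

\paragraph{Oracle lower bounds without quantization.} Braverman, Hazan, Simchowitz and
Woodworth \cite{bhsw} showed that adaptive queries to a Wishart matrix leave an independent Wishart
Schur complement. They deduced a $\sqrt\kappa$ bound, up to logarithms, for randomized algorithms.
Derezi\'nski, Epperly and Meyer \cite{dem} and Shamir \cite{shamir} obtain $\sqrt\kappa\,\ell$ in
sufficiently high dimension. At $B=\infty$, Theorem~\ref{thm:product} gives the tight order
$\min\{d,\sqrt\kappa\,\ell\}$ in every dimension. Dorn et al.\ \cite{dorn} use Wishart quadratics to
prove dimension-dependent bounds for function-value queries, which are linear measurements of the
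matrix.

\paragraph{Tools.} Controlling an adaptive choice through mutual information and the
Donsker--Varadhan formula is an idea of Russo and Zou \cite{rz}. Theorem~\ref{thm:ach} uses
spherical random coding \cite{sakrison}. Its unquantized limit is the known behavior of conjugate
gradients and momentum on Wishart matrices \cite{pt,ps}. The Lyapunov argument for
Theorem~\ref{thm:upper} is of the kind used in \cite{vbs,li}.

\section{Problem Setup}

\paragraph{Conventions.} Norms are Euclidean and mutual information is in nats. The letters
$c,C,C_0,C_1$ denote positive absolute constants. Let $\Fcal$ be the class of $\mu$-strongly convex,
$L$-smooth functions on $\R^d$ with $f(0)-f^\star\le\Delta$, and let $\Qcal\subset\Fcal$ consist of
its quadratics. All parameters are known to the protocol. A protocol has \emph{accuracy $\eps$} on a
class if $\E f(\hat x)-f^\star\le\eps^2$ for every $f$ in it. We write
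\[
\kappa=L/\mu,\qquad \ell=\ln(\Delta/\eps^2).
\]

\begin{definition}[$B$-bit protocols]
\label{def:oracle}
Let $U$ be shared randomness, independent of $f$. In round $t\le T$ the optimizer picks $x_t$ as a
function of $(U,M_{1:t-1})$. The encoder observes $g_t=\nabla f(x_t)+\xi_t$, with independent
$\xi_t\sim\Ncal(0,\sigma^2I_d)$ and $\sigma\ge0$, and sends $M_t\in\{0,1\}^B$. The output $\hat x$ is a
function of $(U,M_{1:T})$. A \emph{memoryless encoder} computes $M_t$ from $(g_t,U,M_{1:t-1})$. A
\emph{history encoder} computes it from $(g_{1:t},U)$. All maps are measurable and otherwise
arbitrary.
\end{definition}

\begin{remark}[The two encoders]
The memoryless model is that of \cite[Definition~1]{kim}. A history encoder can also keep exact error
buffers and momenta, or fit a model of the Hessian. All new lower bounds below hold for history
encoders.
\end{remark}

A \emph{Wishart instance} with $n\ge d$ rows is
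\[
f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A=a\,G^\top G.
\]
Here $G\in\R^{n\times d}$ has independent standard Gaussian entries, $a>0$ is a constant, and $b$ is
independent of $G$ and uniform on a sphere centered at the origin. We use two published estimates.
For $u>0$, all singular values of $G$ lie in
\begin{equation}
\label{eq:ds}
\big[\sqrt n-\sqrt d-u,\ \sqrt n+\sqrt d+u\big]
\end{equation}
with probability at least $1-2e^{-u^2/2}$ \cite[Theorem~II.13]{ds}. For $d\ge2$, $k=n-d+1$ and $u>0$,
by \cite[Proposition~A.3]{hmt},
\begin{equation}
\label{eq:hmt}
\Prob\Big[s_{\min}(G)<\frac{k}{e\,u\sqrt n}\Big]\le\frac{u^{-k}}{\sqrt{2\pi k}}.
\end{equation}

\section{The Reduction}

Given orthonormal vectors $v_1,v_2,\dots$, let $V_t=\mathrm{span}(v_1,\dots,v_t)$, with $V_0=\{0\}$.
Define
\[
\bar x_t=\operatorname*{argmin}_{x\in V_t}f(x),\qquad r_t=b-A\bar x_t,\qquad
\Delta_t=f(\bar x_t)-f^\star .
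\]
The residual $r_t$ is orthogonal to $V_t$, and $\Delta_t$ is nonincreasing.

\begin{lemma}[Optimization as a regenerating source]
\label{lem:red}
Take a Wishart instance and independent randomness $U$. Suppose that each $v_{t+1}$ is measurable
with respect to $\Hcal_t=\sigma(U,b,Av_1,\dots,Av_t)$. For $t<d$, the residual $r_t$ is
$\Hcal_t$-measurable and almost surely nonzero. Conditionally on $\Hcal_t$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item There are a standard Gaussian vector $z_t$ in $V_{t+1}^\perp$ and an independent $\tau_t>0$,
with $\tau_t^2\sim\chi^2_{n-t}$, such that
\begin{equation}
\label{eq:source}
r_{t+1}=r_t-\ip{v_{t+1}}{r_t}\,v_{t+1}-\ip{v_{t+1}}{r_t}\,\frac{z_t}{\tau_t}.
\end{equation}
\item The component of $\bar x_{t+1}-\bar x_t$ orthogonal to $V_t$ is
$\ip{v_{t+1}}{r_t}v_{t+1}/(a\tau_t^2)$.
\item $\Delta_t$ has the law of $\norm{r_t}^2/(2a\chi^2_{n-d+1})$.
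\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the matrix with columns $v_1,\dots,v_t$. Then $r_t=b-AV(V^\top AV)^{-1}V^\top b$ is
$\Hcal_t$-measurable. Regard the Schur complement
\[
S_t=A-AV(V^\top AV)^{-1}V^\top A
\]
as an operator on $V_t^\perp$. It satisfies $w^\top S_tw=\min_{u\in V_t}(w+u)^\top A(w+u)$. Hence
$S_{t+1}$ is obtained from $S_t$ by eliminating the direction $v=v_{t+1}$.

We show by induction that, given $\Hcal_t$, the matrix $S_t/a$ is standard Wishart on $V_t^\perp$
with $n-t$ degrees of freedom. This is true at $t=0$. Choose an $\Hcal_t$-measurable orthonormal
basis of $V_t^\perp$ that starts with $v$. In this basis, realize $S_t/a$ as the Gram matrix of a
standard Gaussian matrix $[h,\,G']$ with $n-t$ rows. Put $\tau_t=\norm h$ and
$z_t=G'^\top h/\norm h$. Then
\[
S_tv=a(\tau_t^2v+\tau_tz_t),\qquad S_{t+1}=a\,G'^\top\big(I-hh^\top/\norm h^2\big)G'.
\]
Given $h$, the components of $G'$ along $h$ and orthogonal to $h$ are independent Gaussians. So
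$\tau_t$, $z_t$ and $S_{t+1}$ are independent and have the claimed laws. Since $Av-S_tv$ is
$\Hcal_t$-measurable, observing $Av$ reveals exactly $(\tau_t,z_t)$. This completes the induction.

For $w\in V_t^\perp$ we have
\[
\min_{u\in V_t}f(w+u)=f(\bar x_t)-r_t^\top w+\tfrac12w^\top S_tw,
\]
and the residual at the minimizing point is $r_t-S_tw$. The best multiple of $v$ is
$w=\ip v{r_t}v/(a\tau_t^2)$, which gives (i) and (ii). Equation~\eqref{eq:source} also shows
inductively that $r_t\ne0$ for $t<d$.

Minimizing over all $w$ gives $\Delta_t=\frac12r_t^\top S_t^{-1}r_t$. By rotation invariance we may
take $r_t$ along the first basis vector. The reciprocal of the first diagonal entry of $(S_t/a)^{-1}$
is the squared distance from one Gaussian column to the span of the other $d-t-1$ columns in
$\R^{n-t}$. Its law is $\chi^2_{n-d+1}$, which proves (iii).
\end{proof}

In \eqref{eq:source}, the optimizer removes the component of the residual along its new direction.
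About a fraction $d/n$ of the removed energy then reappears in a fresh random direction, and must be
described again.

\section{Base Lower Bounds}

We first bound the cost of aligning the directions with the residuals. Put
\[
\gamma_t=\frac{\ip{v_{t+1}}{r_t}^2}{\norm{r_t}^2},\qquad Y_t=-\ln(1-\gamma_t).
\]
These are deterministic functions of $(A,b)$ and $v_{1:t+1}$.

\begin{lemma}[Alignment costs information]
\label{lem:align}
In the setting of Lemma~\ref{lem:red}, let $N\le d-2$ and $I(A,b;v_{1:N})\le I$. Then
\[
\sum_{t=0}^{N-1}\E Y_t\le\frac{(\sqrt N+\sqrt{2I})^2}{d-N-1}.
\]
If $v_1$ is independent of $(A,b)$, then also $\E Y_0\le1/(d-2)$.
\end{lemma}

\begin{proof}
First let $v_{1:N}$ be a fixed orthonormal tuple. The law of $(A,b)$ is rotation invariant. Therefore
$(Y_t)$ has the same law as it would have for a uniformly random tuple independent of $(A,b)$.

For such a tuple, condition on $(A,b,v_{1:t})$. This fixes $r_t$, while $v_{t+1}$ is uniform on the
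unit sphere of $V_t^\perp$, a space of dimension $p=d-t$. Thus
$1-\gamma_t\sim\mathrm{Beta}(\frac{p-1}2,\frac12)$, and $Y_t$ has density proportional to
\[
e^{-(p-2)y/2}(e^y-1)^{-1/2}.
\]
Its ratio to the density of $\chi_1^2/(p-2)$ is proportional to $(y/(e^y-1))^{1/2}$, which is
decreasing. So $Y_t$ is conditionally stochastically dominated by $\chi^2_1/(p-2)$. Taking $t=0$
proves the last claim. With $W=(d-N-1)\sum_{t<N}Y_t$, we also get
\[
\ln\E e^{sW}\le-\frac N2\ln(1-2s)\le\frac{Ns}{1-2s},\qquad 0<s<\tfrac12 .
\]

This holds for every fixed tuple. It therefore holds under the product of the marginal laws of
$(A,b)$ and of the adaptively chosen $v_{1:N}$. Under their joint law, the Donsker--Varadhan
inequality now gives
\[
\E W\le\inf_{0<s<1/2}\Big\{\frac Is+\frac N{1-2s}\Big\}=(\sqrt{2I}+\sqrt N)^2.\qedhere
\]
\end{proof}

\begin{theorem}[Query-information inequality]
\label{thm:info}
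Run any randomized algorithm with exact gradients on a Wishart instance. Suppose that it queries
$x_1,\dots,x_T$, where $1\le T\le d-6$, and outputs $x_{T+1}$. Let $\underline\Delta\le\Delta_0$ be the
smallest value of $f-f^\star$ on the span of $x_{1:T+1}$. If $I(A,b;x_{1:T+1})\le I$, then
\begin{equation}
\label{eq:master}
\E\ln\frac{\Delta_0}{\underline\Delta}\ \le\ \frac{\eta}{d-2}-T\ln\big(1-\eta(1-e^{-y})\big),
\end{equation}
where
\[
\eta=\frac{n-d+5}{n-T},\qquad y=\frac{(\sqrt{T+1}+\sqrt{2I})^2}{T\,(d-T-2)}.
\]
Every $B$-bit protocol with a history encoder satisfies \eqref{eq:master} with $I=TB\ln2$, for every
$\sigma\ge0$.
\end{theorem}

\begin{proof}
Apply Gram--Schmidt to $x_{1:T+1}$. Whenever a point lies in the current span, add a new direction by
a fixed rule. The resulting $v_{1:T+1}$ satisfy the hypothesis of Lemma~\ref{lem:red}, because
gradients at points of $V_t$ are $\Hcal_t$-measurable. They are functions of $x_{1:T+1}$, the vector
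$v_1$ is independent of the instance, and $\underline\Delta\ge\Delta_{T+1}$. The chi-square law in
Lemma~\ref{lem:red}(iii) does not depend on $t$, so
\begin{equation}
\label{eq:tele}
\E\ln\frac{\Delta_0}{\Delta_{T+1}}=-\sum_{t=0}^{T}\E\ln\frac{\norm{r_{t+1}}^2}{\norm{r_t}^2}.
\end{equation}

We need one Gaussian estimate. For $z\sim\Ncal(0,I_p)$ with $p\ge5$, and fixed $w\in\R^p$,
\begin{equation}
\label{eq:log}
\E\ln\norm{w+z}^2\ge\ln\big(\norm w^2+p-4\big).
\end{equation}
Indeed, $\norm{w+z}^2\sim\chi^2_{p+2K}$ with $K\sim\mathrm{Poisson}(\norm w^2/2)$, so
$\E\norm{w+z}^{-2}=\E(p-2+2K)^{-1}$. The identity $\E[Kh(K)]=\E[K]\,\E h(K+1)$ gives
\[
1=\E\frac{p-4+2K}{p-4+2K}
=\E\frac{p-4}{p-4+2K}+\E\frac{\norm w^2}{p-2+2K}
\ge\big(p-4+\norm w^2\big)\,\E\norm{w+z}^{-2}.
\]
Jensen's inequality then yields \eqref{eq:log}.

Apply \eqref{eq:log}, rescaled, to \eqref{eq:source}. We condition on $\Hcal_t$ and $\tau_t$, and take
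$p=d-t-1$. For constants $u,u'\ge0$ the function $s\mapsto\ln(u+u'/s)$ is convex, so we may then
replace $\tau_t^2$ by its mean $n-t$. This gives
\[
\E\Big[\ln\frac{\norm{r_{t+1}}^2}{\norm{r_t}^2}\,\Big|\,\Hcal_t\Big]
\ge\ln\Big(1-\gamma_t+\gamma_t\frac{d-t-5}{n-t}\Big)\ge\ln(1-\eta\gamma_t)=-\phi(Y_t),
\]
where $\phi(s)=-\ln(1-\eta+\eta e^{-s})$. The function $\phi$ is increasing and concave, and
$\phi(s)\le\eta s$. By Lemma~\ref{lem:align} with $N=T+1$, the right side of \eqref{eq:tele} is at
most
\[
\eta\,\E Y_0+T\phi\Big(\frac1T\sum_{t=1}^T\E Y_t\Big)\le\frac\eta{d-2}+T\phi(y).
\]

Finally, the optimizer and the encoder of a $B$-bit protocol together form one algorithm with exact
gradients, which generates the noise $\xi_t$ internally. Its queries and output are functions of
the shared randomness $U$ and of $M_{1:T}$. Hence
$I(A,b;x_{1:T+1})\le I(A,b;M_{1:T}\mid U)\le TB\ln2$.
\end{proof}

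We also record the cost of describing the answer, by a standard covering argument.

\begin{proposition}[Description bound]
\label{prop:desc}
If $d\ge2$ and $\ell\ge C_0$, accuracy $\eps$ on $\Qcal$ requires $TB\ge c\,d\,(\ell+\ln\kappa)$.
\end{proposition}

\begin{proof}
Let $u$ be uniform on the unit sphere, let $D^2=2\Delta/\mu$, and set
\[
f(x)=\tfrac\mu2\big(\ip xu-D\big)^2+\tfrac L2\norm{x-\ip xu u}^2 .
\]
Then $f\in\Qcal$, so $f(\hat x)\le2\eps^2$ with probability at least $\frac12$. On this event
$\norm{\hat x}\ge D/2$ and $\sin^2\angle(\hat x,u)\le s:=8\eps^2/(\kappa\Delta)$. For a fixed nonzero
point, the squared sine has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, so it is at most $s$ with
probability at most $s^{(d-1)/2}$. Given $U$ there are at most $2^{TB}$ outputs. Thus
$2^{TB}s^{(d-1)/2}\ge\frac12$.
\end{proof}

\section{The Product-Form Bound}

\begin{theorem}[Product-form lower bound]
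\label{thm:product}
Let $d\ge2$, $\kappa\ge2$, $\ell\ge C_0$, $\sigma\ge0$ and $1\le B\le\infty$. Every protocol with a
history encoder and accuracy $\eps$ on $\Qcal$ uses
\[
T\ \ge\ c\,\min\Big\{d,\ \max\Big\{1,\frac dB\Big\}\sqrt\kappa\,\ln\frac{\Delta}{\eps^2}\Big\}.
\]
\end{theorem}

\begin{proof}
The proof of Proposition~\ref{prop:desc} rules out $T=0$. By decreasing $c$, we may therefore assume
that $d$ exceeds any chosen absolute constant and that $1\le T\le d/2$.

\emph{The instance.} If $\kappa\ge340^2$, take $k=\lceil340d/\sqrt\kappa\rceil$ and $n=d+k-1<2d$. By
\eqref{eq:ds}, and by \eqref{eq:hmt} with $u=20$, the singular values of $G$ lie in
$[k/(20e\sqrt n),\,3\sqrt n]$ with probability at least $0.95$. The ratio of these endpoints is
$60en/k\le\sqrt\kappa$.

If $2\le\kappa<340^2$, take $n=100d$. By \eqref{eq:ds}, the singular values lie in
$[8.5\sqrt d,\,11.5\sqrt d]$ with probability at least $0.95$. This ratio is below $\sqrt2$.

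In both cases a deterministic choice of $a$ gives $\mu I_d\preceq A\preceq LI_d$ with probability at
least $0.95$. In both cases we also have
\[
\eta\le C\big(\kappa^{-1/2}+d^{-1}\big),\qquad 1-\eta=\frac{d-T-5}{n-T}\ge\frac1{400}.
\]
With probability $0.95$, a chi-square variable is within an absolute constant factor of its mean,
uniformly in the degrees of freedom. By Lemma~\ref{lem:red}(iii), we can therefore fix $\norm b$ so
that $\Delta/C_1\le\Delta_0\le\Delta$ with probability at least $0.95$.

\emph{Required progress.} Both events hold with probability at least $0.9$, and then $f\in\Qcal$. For
each such $f$, the output gap is at most $2\eps^2$ with probability at least $\frac12$. Since
$\ln(\Delta_0/\underline\Delta)$ is always nonnegative,
\[
\E\ln(\Delta_0/\underline\Delta)\ge0.45\,\big(\ell-\ln(2C_1)\big)\ge\ell/4 .
\]

\emph{Possible progress.} In Theorem~\ref{thm:info} we have $y\le32B/d$. Moreover,
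$\phi(y)\le\min\{\eta y,\,-\ln(1-\eta)\}\le\eta\min\{y,400\}$. Therefore
\[
\ell/4\le C\,T\,\big(\kappa^{-1/2}+d^{-1}\big)\min\{1,B/d\}.
\]
So $T\ge c\,\ell\min\{\sqrt\kappa,d\}\max\{1,d/B\}$, which implies the claim.
\end{proof}

Inequality~\eqref{eq:master} also gives the exact constant. Fix $\kappa>1$, a rate $R>0$ and a horizon
$T\ge1$, and set
\begin{equation}
\label{eq:rho}
\alpha=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \gamma=1-4^{-R},\qquad
\rho^2=1-\gamma(1-\alpha).
\end{equation}
The \emph{proportional limit} is the limit $d\to\infty$ with $d/n\to\alpha$, $B=\lfloor Rd\rfloor$,
$a=1/n$, $\norm b=1$ and $\sigma=0$. By \eqref{eq:ds}, the spectrum of $A$ is asymptotically contained
in $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. The endpoints of this interval have ratio $\kappa$.

\begin{theorem}[Exact converse]
\label{thm:conv}
In the proportional limit, suppose that protocols with history encoders satisfy
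$\Prob[f(\hat x)-f^\star\le\delta\Delta_0]\to1$ for some $\delta>0$. Then $\delta\ge\rho^{2T}$.
\end{theorem}

\begin{proof}
Here $\eta\to1-\alpha$ and $y\to2R\ln2$, so the right side of \eqref{eq:master} tends to
$\ln\rho^{-2T}$. Because $\ln(\Delta_0/\underline\Delta)\ge0$, the left side is at least
$\ln(1/\delta)-o(1)$.
\end{proof}

\section{Achievability: Matching Upper Bounds}

\subsection{The exact rate}

We use the following memoryless quantizer for a gradient $g$. The first $m=\lceil\sqrt d\,\rceil$ bits
describe an unbiased random rounding $\nu$ of $\norm g$ on a uniform grid of $[0,d]$, with one symbol
reserved for overflow. After an overflow the optimizer outputs $0$. The other bits select the vector
$\hat u$ that is most correlated with $g$ among $2^{B-m}$ fresh, shared, uniformly random unit
vectors.

For fixed $s\in(0,1)$, a spherical cap with correlation threshold $s$ has measure
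$(1-s^2)^{d/2+o(d)}$. Consequently $\ip{\hat u}{g}/\norm g\to\sqrt\gamma$ in probability. By symmetry,
the component of $\hat u$ orthogonal to $g$ has a uniformly random direction.

Start from $y_0=h_0=0$. In round $t+1$, query $y_t$, decode $q_t=-\sqrt\gamma\,\nu\hat u$, and set
\begin{equation}
\label{eq:alg}
y_{t+1}=y_t+q_t+h_t,\qquad h_{t+1}=\rho^2h_t+\gamma\alpha\,q_t .
\end{equation}
At $R=\infty$ this is the heavy-ball method.

\begin{theorem}[Exact achievability]
\label{thm:ach}
In the proportional limit, method \eqref{eq:alg} satisfies $(f(y_T)-f^\star)/\Delta_0\to\rho^{2T}$ in
probability.
\end{theorem}

\begin{proof}
Write $\approx$ when a difference tends to zero in probability, in norm in the case of vectors.
Obtain $v_1,v_2,\dots$ from $q_0,q_1,\dots$ by Gram--Schmidt. Then $y_t\in V_t$, so
Lemma~\ref{lem:red} applies. We prove by induction that
\[
y_t\approx\bar x_t,\qquad \norm{r_t}^2\approx\rho^{2t}.
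\]
Both hold at $t=0$. Assume that they hold up to time $t$. All vectors below have norm bounded in
probability.

\emph{The residual.} Since $\norm A$ is bounded in probability, $-\nabla f(y_t)\approx r_t$. Hence
\[
q_t\approx\gamma r_t+\sqrt{\gamma(1-\gamma)}\,\norm{r_t}\,\zeta_t .
\]
Given the instance and the earlier rounds, $\zeta_t$ is a uniform unit vector in a hyperplane. It is
therefore asymptotically orthogonal to all earlier vectors. It follows that $q_t$ is asymptotically
orthogonal to $V_t$ and that
\[
\norm{q_t}^2\approx\ip{q_t}{r_t}\approx\gamma\norm{r_t}^2,\qquad \ip{v_{t+1}}{r_t}v_{t+1}\approx q_t .
\]
Put $e_t=-\ip{v_{t+1}}{r_t}z_t/\tau_t$. By Lemma~\ref{lem:red}(i), this vector is asymptotically
orthogonal to all earlier vectors, including $q_t$, and
\begin{equation}
\label{eq:limrec}
r_{t+1}\approx r_t-q_t+e_t,\qquad \norm{e_t}^2\approx\alpha\norm{q_t}^2 .
\end{equation}
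Thus $\norm{r_{t+1}}^2\approx(1-\gamma+\alpha\gamma)\norm{r_t}^2=\rho^2\norm{r_t}^2$.

\emph{The iterate.} Let $p_s=\bar x_{s+1}-\bar x_s$. Since $Ap_s=r_s-r_{s+1}$ is orthogonal to $V_s$,
the vectors $p_0,\dots,p_{t-1}$ form an $A$-orthogonal basis of $V_t$, with probability tending to
one. By Lemma~\ref{lem:red}(ii), the component of $p_t$ orthogonal to $V_t$ is $\approx q_t$. Therefore
\[
p_t\approx q_t-\sum_{s<t}\frac{\ip{q_t}{Ap_s}}{\ip{p_s}{Ap_s}}\,p_s .
\]
The denominators satisfy $\ip{p_s}{Ap_s}=\ip{p_s}{r_s}\approx\norm{q_s}^2$, which has a positive
limit. For the numerators, \eqref{eq:limrec} gives $Ap_s\approx q_s-e_s$ and
$\ip{r_{s+1}}{e_s}\approx\alpha\norm{q_s}^2$. Each later step multiplies the inner product of the
residual with $e_s$ by $1-\gamma$. Since $r_t\perp q_s$,
\[
\ip{q_t}{Ap_s}\approx-\gamma\ip{r_t}{e_s}\approx-\gamma\alpha(1-\gamma)^{t-s-1}\norm{q_s}^2 .
\]
So $p_t\approx q_t+\gamma\alpha\sum_{s<t}(1-\gamma)^{t-s-1}p_s$.

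The recursion \eqref{eq:alg} can be written as $h_{s+1}=(1-\gamma)h_s+\gamma\alpha(y_{s+1}-y_s)$. By
the induction hypothesis, $y_{s+1}-y_s\approx p_s$ for $s<t$. Hence $p_t\approx q_t+h_t$ and
$y_{t+1}\approx\bar x_{t+1}$, which completes the induction.

Finally, Lemma~\ref{lem:red}(iii) gives $\Delta_t\approx\norm{r_t}^2/(2(1-\alpha))$, and
$f(y_T)\approx f(\bar x_T)$.
\end{proof}

\subsection{Worst-case guarantees}

The next two statements apply to all smooth strongly convex functions. Their proofs are in
Appendix~\ref{app:proofs}.

\begin{corollary}[The worst case within a factor of four]
\label{cor:four}
Fix $\mu<L$, $\Delta$, $R$ and $T$, and let $\sigma=0$ and $B=\lfloor Rd\rfloor$. Let $\mathcal E_d$ be
the minimax expected gap after $T$ rounds, over either $\Qcal$ or $\Fcal$ and for either type of
encoder. Then
\[
\Delta\Big(1-\frac{4\sqrt\kappa\,(1-4^{-R})}{(\sqrt\kappa+1)^2}\Big)^T
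\le\liminf_{d\to\infty}\mathcal E_d\le\limsup_{d\to\infty}\mathcal E_d
\le2\Delta\Big(1-\frac{1-4^{-R}}{\sqrt\kappa}\Big)^T .
\]
\end{corollary}

\begin{theorem}[Fixed-length achievability with Gaussian noise]
\label{thm:upper}
Let $\ell\ge3$, $H=\kappa+\Delta/\eps^2+\sigma^2d/(\mu\eps^2)$ and $B\ge C\ln\ln H$. A protocol with a
memoryless encoder attains accuracy $\eps$ on $\Fcal$ with
\[
T=O\Big(\max\Big\{1,\frac dB\Big\}\Big(\sqrt\kappa\,\ell+\frac{\sigma^2d}{\mu\eps^2}\Big)\Big).
\]
\end{theorem}

\begin{corollary}[Minimax complexities]
\label{cor:minimax}
Let $d\ge2$, $\kappa\ge2$ and $\ell\ge C_0$. Write $T^\star$ for the least number of rounds that
permits accuracy $\eps$. All implied constants below are absolute.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For history encoders on $\Qcal$, with $\sigma=0$ and any $B\ge1$,
\[
T^\star=\Theta\Big(\min\Big\{\max\Big\{1,\frac dB\Big\}\sqrt\kappa\,\ell,\ \ d+\frac{d\,(\ell+\ln\kappa)}B\Big\}\Big).
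\]
\item For memoryless encoders on $\Qcal$ or $\Fcal$, with any $\sigma\ge0$, if
$\sqrt\kappa\,\ell\le\min\{B,d\}$ and $B\ge C\ln\ln H$, then
\[
T^\star=\Theta\Big(\max\Big\{1,\frac dB\Big\}\Big(\sqrt\kappa\,\ln\frac\Delta{\eps^2}+\frac{\sigma^2d}{\mu\eps^2}\Big)\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $X=\max\{1,d/B\}\sqrt\kappa\,\ell$ and $P=d(\ell+\ln\kappa)/B$. Note that $P=O(X)$.

(a) Theorem~\ref{thm:product} and Proposition~\ref{prop:desc} give a lower bound of order
$\max\{\min\{d,X\},P\}$. This has the same order as $\min\{X,d+P\}$.

For the upper bound, queries at the origin and at the $d$ coordinate vectors reveal the quadratic to
the encoder. It then sends the point nearest to the minimizer in a $\sqrt{2\eps^2/L}$-net of the ball
of radius $\sqrt{2\Delta/\mu}$. Such a net exists with at most $(3\sqrt{\kappa\Delta}/\eps)^d$ points,
so this takes $O(d+P)$ rounds. That suffices when $X>d$. When $X\le d$, we have
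$B\ge\sqrt\kappa\,\ell\ge C\ln\ln H$ for $C_0$ large, and Theorem~\ref{thm:upper} gives $O(X)$.

(b) The upper bound is Theorem~\ref{thm:upper}. The hypothesis gives $X\le d$, so
Theorem~\ref{thm:product} yields $T^\star\ge cX$. For the other term, rescale
\cite[Theorem~3]{kim}. It states that if $\sigma^2d/(\mu\eps^2)\ge16\pi^2$, then memoryless encoders
need
\[
T\ge\frac{\sigma^2d^2}{4\mu\eps^2\min\{2B\ln2,\,d\}}
\]
on the functions $\frac\mu2\norm{x-\theta}^2$ with $\norm\theta_\infty^2\le4\pi^2\eps^2/(\mu d)$. These
functions have initial gap at most $2\pi^2\eps^2$, so they belong to $\Qcal$. If
$\sigma^2d/(\mu\eps^2)<16\pi^2$, the statistical term is $O(X)$.
\end{proof}

\section{Discussion}

\subsection{Practical reading}
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{A few bits keep most of the acceleration.} On Wishart quadratics, the best fractional
decrease of the gap per round is $1-4^{-R}$ times its unquantized value. This is $75\%$ at one bit per
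coordinate and about $99.6\%$ at four, whatever the condition number. No finite rate gives $100\%$.
\item \textbf{Stronger compression saves only a constant factor of traffic.} Unless the method runs
for $\Omega(d)$ rounds, it needs $\Omega(d\sqrt\kappa\,\ell)$ bits in total.
\item \textbf{Error feedback does not remove this penalty.} The exact converse allows unlimited
encoder memory, and the method that attains it uses none.
\end{itemize}

\subsection{Limitations}
\paragraph{(L1) Very small messages.} The bound in Theorem~\ref{thm:product} stops growing at order
$d$. For history encoders this is unavoidable, by Corollary~\ref{cor:minimax}(a). For memoryless
encoders we do not determine the complexity when $\sqrt\kappa\,\ell>\min\{B,d\}$.

\paragraph{(L2) Who knows the query.} The bit bounds require the queries to be determined by the
messages and the shared randomness. They do not cover a worker that chooses private query points, as
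in \cite{lkh}.

\paragraph{(L3) Exact constants.} Formula~\eqref{eq:rho} is exact for Wishart instances in the
proportional limit. The quantizer that attains it has an exponentially large codebook. The scheme of
Theorem~\ref{thm:upper} needs only inner products and signs, and loses a constant factor.

\subsection{Open directions}
Two questions remain within Definition~\ref{def:oracle}. The first is whether the product form
persists beyond $d$ rounds for memoryless encoders. A proof would have to use the fact that the
encoder forgets, which Theorem~\ref{thm:info} does not. The second is to find the least favorable
spectrum at a finite rate, and with it the exact worst-case constant in Corollary~\ref{cor:four}.

\appendix
\section{Deferred Proofs}
\label{app:proofs}

\begin{lemma}[One accelerated step]
\label{lem:step}
Let $f\in\Fcal$ have minimizer $x^\star$, let $\lambda\ge1$, and put $\beta=1/(\lambda\sqrt\kappa)$. Given
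points $u,w$, set $y=(u+\beta w)/(1+\beta)$. Suppose that $\E\hat g=\nabla f(y)$ and
$\E\norm{\hat g}^2\le\lambda\norm{\nabla f(y)}^2+s^2$. Define
\[
u^+=y-\frac{\hat g}{\lambda L},\qquad w^+=(1-\beta)w+\beta y-\frac\beta\mu\,\hat g .
\]
Then $\Psi(u,w)=f(u)-f^\star+\frac\mu2\norm{w-x^\star}^2$ satisfies
\[
\E\Psi(u^+,w^+)\le(1-\beta)\Psi(u,w)+\frac{s^2}{\lambda^2L}.
\]
\end{lemma}

\begin{proof}
Write $g=\nabla f(y)$ and $\bar w=(1-\beta)w+\beta y$. Smoothness and the identity
$\beta^2/\mu=1/(\lambda^2L)$ give
\begin{align*}
\E f(u^+)&\le f(y)-\frac{\norm g^2}{2\lambda L}+\frac{s^2}{2\lambda^2L},\\
\frac\mu2\E\norm{w^+-x^\star}^2&\le\frac\mu2\norm{\bar w-x^\star}^2-\beta\ip g{\bar w-x^\star}
+\frac{\norm g^2}{2\lambda L}+\frac{s^2}{2\lambda^2L}.
\end{align*}
We have $\norm{\bar w-x^\star}^2\le(1-\beta)\norm{w-x^\star}^2+\beta\norm{y-x^\star}^2$ and
$\beta(\bar w-x^\star)=\beta(y-x^\star)+(1-\beta)(y-u)$. Add the two displayed bounds, and apply
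\[
f(y)-\ip g{y-x^\star}+\tfrac\mu2\norm{y-x^\star}^2\le f^\star,\qquad f(y)-\ip g{y-u}\le f(u)
\]
with weights $\beta$ and $1-\beta$.
\end{proof}

We always start from $u=w=0$, where $\Psi\le2\Delta$. At each query point,
$\norm{\nabla f(y)}^2\le L^2\norm{y-x^\star}^2\le2L^2\Psi/\mu$.

\begin{proof}[Proof of Corollary~\ref{cor:four}]
\emph{Lower bound.} Take the proportional limit for some $\kappa'\in(1,\kappa)$, and let $\rho'$ be the
corresponding value in \eqref{eq:rho}. Rescale $A$ and $b$ so that the limiting spectrum lies inside
$(\mu,L)$ and $\Delta_0$ converges to some $\Delta'<\Delta$. There is then an event $E$, determined by
the instance and of probability $1-o(1)$, on which $f\in\Qcal$ and $\Delta_0\ge\Delta'-o(1)$.
Nonnegativity and \eqref{eq:master} give
$\E[\ln(\Delta_0/\underline\Delta)\mid E]\le-2T\ln\rho'+o(1)$. By Jensen's inequality,
$\E[\underline\Delta\mid E]\ge\Delta'(\rho')^{2T}-o(1)$. Now let $\kappa'\uparrow\kappa$ and
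$\Delta'\uparrow\Delta$.

\emph{Upper bound.} Use the quantizer of Theorem~\ref{thm:ach}, first with its norm grid extended to
$[0,\infty)$. The number $m_d=\E\ip{\hat u}g/\norm g$ does not depend on $g\neq0$, and it tends to
$\sqrt\gamma$. By symmetry, $\hat g=\nu\hat u/m_d$ is unbiased. Also
$\E\norm{\hat g}^2\le\norm g^2/m_d^2+o(1)$, uniformly in $g$. Lemma~\ref{lem:step} with
$\lambda=m_d^{-2}$ gives an expected gap of at most $2\Delta(1-\gamma/\sqrt\kappa)^T+o(1)$. By Markov's
inequality, the probability that some gradient norm exceeds $d$ is $o(1)$, uniformly over $\Fcal$.
Returning $0$ in that case adds $o(1)$ to the expected gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Compressor.} Put $s_\circ=\sqrt\mu\,\eps$ and $k=\min\{d,\lfloor B/2\rfloor\}$. Given $g$, the
encoder sends the least integer $i\ge0$ with $\norm g\le N:=2^is_\circ$. For now, allow any value of
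$i$. Let $a_1,\dots,a_k$ be fresh shared standard Gaussian vectors. The encoder also sends the bits
$\omega_j=\varsigma_j\operatorname{sign}\ip{a_j}g$, where the $\varsigma_j$ are independent random signs
with mean $\norm g/N$. The decoder forms
\[
\tilde g=\sqrt{\frac\pi2}\;\frac Nk\sum_{j=1}^k\omega_ja_j .
\]
Then $\E[\tilde g\mid g]=g$. Since $N^2\le4\norm g^2+s_\circ^2$,
\[
\E[\norm{\tilde g}^2\mid g]\le\norm g^2+\frac{\pi dN^2}{2k}\le\Lambda\big(\norm g^2+s_\circ^2\big),
\qquad\Lambda=1+\frac{2\pi d}k=O(\max\{1,d/B\}).
\]

\emph{Iteration.} Apply Lemma~\ref{lem:step} with $\lambda=2$, so that $\beta=1/(2\sqrt\kappa)$. Set
$E_j=2\Delta(1-\beta/2)^j$ and $s_j^2=2L\beta E_j$. At step $j$, query the current point
\[
n_j=\Big\lceil\Lambda\max\Big\{1,\frac{\sigma^2d+s_\circ^2}{s_j^2}\Big\}\Big\rceil
\]
times and average the decoded gradients. The average is unbiased, and its second moment is at most
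$2\norm{\nabla f(y)}^2+s_j^2$. By induction, $\E\Psi\le E_j$ after $j$ steps.

Stop at the first $J$ with $E_J\le\eps^2/2$, and output $u$. Then $J=O(\sqrt\kappa\,\ell)$, and summing
a geometric series gives $\sum_{j<J}s_j^{-2}\le8/(\mu\eps^2)$. The number of rounds is therefore
\[
T=\sum_{j<J}n_j\le(\Lambda+1)J+8\Lambda\Big(\frac{\sigma^2d}{\mu\eps^2}+1\Big),
\]
as claimed.

\emph{Fixed length.} Cap the exponent $i$ at $\lceil K\log_2H\rceil$, for an absolute constant $K$, and
reserve one overflow symbol. The exponent then fits in $B/2$ bits when $B\ge C\ln\ln H$. After an
overflow the optimizer outputs $0$. Until then, the run agrees with the uncapped one.

An overflow requires $\norm{\nabla f(y)}>H^Ks_\circ/2$ at one of the $J=O(H^2)$ query points, or
$\norm{\xi_t}>H^Ks_\circ/2$ in one of the $T=O(dH^2)$ rounds. In the uncapped run,
$\E\norm{\nabla f(y)}^2\le4\kappa^2\mu\Delta\le4H^3s_\circ^2$. By Markov's inequality, the first event
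has probability $O(H^{5-2K})$. The variable $\norm{\xi_t}^2$ has mean at most $Hs_\circ^2$ and variance
at most $2H^2s_\circ^4/d$. By Chebyshev's inequality, the second event has probability
$O(H^{4-4K})$.

For $K$ large, the total probability is at most $1/(2H)\le\eps^2/(2\Delta)$. The expected gap is
therefore at most $\eps^2/2+\Delta\cdot\eps^2/(2\Delta)=\eps^2$.
\end{proof}

\end{document}
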